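\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace,booktabs}
\usepackage{hyperref}

\spnewtheorem{requirement}{Requirement}{\bfseries}{\rmfamily}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\sparql}{\textsc{sparql}\xspace}
\newcommand{\rdf}{\textsc{rdf}\xspace}
\newcommand{\JOIN}{\mathbin{\textnormal{\textsc{join}}}}
\newcommand{\UNION}{\mathbin{\textnormal{\textsc{union}}}}
\newcommand{\OPT}{\mathbin{\textnormal{\textsc{opt}}}}
\newcommand{\SELECT}{\textnormal{\textsc{select}}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\vars}{\mathsf{vars}}
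\newcommand{\ans}{\mathsf{ans}}
\newcommand{\certAns}{\mathsf{certAns}}
\newcommand{\mCan}{\mathsf{mCanAns}}
\newcommand{\sCan}{\mathsf{sCanAns}}
\newcommand{\aDom}{\mathsf{aDom}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\branch}{\mathsf{branch}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Alice}{\mathtt{Alice}}
\newcommand{\Driver}{\mathtt{Driver}}
\newcommand{\Pilot}{\mathtt{Pilot}}
\newcommand{\lic}{\mathtt{hasLicense}}

\title{Reconciling Certain Answers and \sparql Answers:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reconciling Certain Answers and \sparql Answers}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A semantics for \sparql over a Description Logic (DL) knowledge base should return the certain answers to a union of conjunctive queries, and the standard answers over a plain graph.
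Corman and Xiao (2019) extended these two demands to a list of five requirements.
Their main result is that all five can be met, under set semantics, for queries built from \texttt{SELECT}, \texttt{UNION}, join and \texttt{OPTIONAL}, over satisfiable knowledge bases in a DL with the canonical model property.
We give a short proof of this result, based on one elementary lemma.
It uses a modified version of their semantics, and a modification is necessary: we show that the 2019 definition violates three of the five requirements.
The two versions agree whenever no \texttt{UNION} occurs inside the right operand of an \texttt{OPTIONAL}, so on that fragment our proof also covers the original one.
A variant of the argument meets the five requirements without canonical models.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The query language \sparql is evaluated over a single \rdf graph, one operator at a time.
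A \emph{Knowledge Base} (KB) in a \emph{Description Logic} (DL) has many models, and a \emph{union of conjunctive queries} (UCQ) over it is expected to return its \emph{certain answers}, those that hold in all of them.
For many DLs, a \emph{canonical model} links the two views: one evaluates the query over that model alone.
The answers may then mention anonymous elements, as in the following example from~\cite{cx}.

\begin{example}\label{ex:driver}\ \\
$\A=\{\Driver(\Alice)\}$\\
$\T=\{\Driver\sqsubseteq\exists\lic\}$\\
$q\ =\Driver(x)\OPT\lic(x,y)$
\end{example}

The canonical model is $\{\Driver(\Alice),\lic(\Alice,e)\}$, with $e$ anonymous.
Over it, $q$ has the answer $\{x\mapsto\Alice,y\mapsto e\}$, which one would like to cut down to $\{x\mapsto\Alice\}$.

Corman and Xiao~\cite{cx} formulated five requirements for a semantics of \sparql over a KB.
Their main result is that one semantics can meet them all, for queries with $\SELECT$, $\UNION$, $\JOIN$ and $\OPT$, and for DLs with the canonical model property.
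The witness they propose~\cite[Proposition~2]{cx} cuts answers down as above.
It treats $\UNION$ by decomposing a query into union-free \emph{branches}.
A query is not equivalent to the union of its branches, so the answers to each branch are intersected with those to the whole query.
The verification takes seven lemmas, and much of it is spent on this intersection.

Our observation is that the pieces need not be union-free.
If a query is decomposed only where a distributive law applies, it is \emph{equivalent} to the union of its pieces.
The intersection then disappears, $\UNION$ becomes compositional, and each requirement follows in a few lines.
The change also repairs an error: the original witness violates three of the requirements, so Proposition~2 of~\cite{cx} is false as stated.
We prove the existence result in its full generality, and we prove that proposition itself for queries with no $\UNION$ inside the right operand of an $\OPT$.

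Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:existing} discusses earlier work, and Section~\ref{sec:requirements} lists the requirements.
Section~\ref{sec:semantics} contains the counterexamples, the modified semantics with our main result (Theorem~\ref{th:main}), and an extension to arbitrary DLs.
The appendix gives complete proofs, which rely on no outside result.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{cx}, with disjoint sets of individuals, variables, concept names and role names, and a countable universe $\U$ containing the individuals.

\subsection{\rdf and \sparql}

A \emph{graph} is a possibly infinite set of atoms $A(d)$ and $r(d_1,d_2)$, where $A$ is a concept name, $r$ is a role name, and the arguments are in $\U$.
A \emph{triple pattern} $t$ is an atom whose arguments are individuals or variables, and $\vars(t)$ is its set of variables.
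A \emph{query} is always a member of the SUJO fragment, where $X$ is a finite set of variables:\footnote{In~\cite{cx}, $X$ may only contain variables of $q$. We omit this condition, which decomposing a query need not preserve. This only enlarges the language.}
\[
q\ ::=\ t\mid \SELECT_X\,q\mid q\UNION q\mid q\JOIN q\mid q\OPT q .
\]

A \emph{mapping} is a function from a finite set of variables to $\U$.
We write $\rho|_X$ for the restriction of $\rho$ to $\dom(\rho)\cap X$, and $\omega\preceq\rho$ if $\omega$ is a restriction of $\rho$.
Two mappings are \emph{compatible}, written $\rho_1\sim\rho_2$, if they agree on their shared variables.

\begin{definition}[Answers over a graph~\cite{perez}]\label{def:eval}
\begin{align*}
\ev{t}_\G&=\{\rho\mid\dom(\rho)=\vars(t),\ \rho(t)\in\G\}\\
\ev{\SELECT_X\,q}_\G&=\{\rho|_X\mid\rho\in\ev{q}_\G\}\\
\ev{q_1\UNION q_2}_\G&=\ev{q_1}_\G\cup\ev{q_2}_\G\\
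\ev{q_1\JOIN q_2}_\G&=\{\rho_1\cup\rho_2\mid\rho_1\in\ev{q_1}_\G,\ \rho_2\in\ev{q_2}_\G,\ \rho_1\sim\rho_2\}\\
\ev{q_1\OPT q_2}_\G&=\ev{q_1\JOIN q_2}_\G\cup\{\rho_1\in\ev{q_1}_\G\mid\rho_1\not\sim\rho_2\text{ for all }\rho_2\in\ev{q_2}_\G\}
\end{align*}
\end{definition}

\subsection{KBs, Certain Answers and Canonical Models}

A KB $\K=\tup{\T,\A}$ consists of a finite set $\T$ of axioms (the \emph{TBox}) and a finite graph $\A$ over individuals (the \emph{ABox}).
The individuals occurring in $\K$ form its \emph{active domain} $\aDom(\K)$.
Each individual denotes itself, and interpretations are identified with graphs.
As in~\cite{cx}, all KBs are assumed satisfiable.

A \emph{conjunctive query} (CQ) is a query $\SELECT_X(t_1\JOIN\dots\JOIN t_m)$ in which each variable of $X$ occurs in some $t_i$.
A UCQ is a $\UNION$ of CQs with the same set $X$ of \emph{distinguished} variables.
Its certain answers are
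\[
\certAns(q,\K)=\{\omega\mid\range(\omega)\subseteq\aDom(\K),\ \omega\in\ev{q}_\I\text{ for every model $\I$ of }\K\}.
\]

In a DL with the \emph{canonical model property}, each KB $\K$ comes with a model $\can(\K)$ that has a homomorphism, fixing the individuals, into every model of $\K$.
As in~\cite{cx}, we take $\can(\tup{\emptyset,\A})=\A$.
We use nothing else about canonical models.

\section{Existing Semantics}
\label{sec:existing}

The \sparql entailment regimes~\cite{regimes} match patterns against entailed facts and apply the usual operators to the results.
They behave as expected over plain graphs, but miss certain answers whose witnesses are anonymous.
Ahmetaj et al.~\cite{ahmetaj} recover these answers for well-designed queries, by considering maximal mappings that extend to an answer in every model.
Their semantics, however, can differ from the standard one over a plain graph.

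Another approach is that of EQL-Lite~\cite{eql}, where UCQs are evaluated under certain answers and further operators act on the results.
Applied to \sparql, it lets no anonymous element pass through an $\OPT$.
Over the KB of Example~\ref{ex:driver}, it gives no answer to
$\SELECT_{\{x,z\}}(\lic(x,y)\OPT\mathtt{expires}(y,z))$,
whereas the canonical semantics studied below return $\{x\mapsto\Alice\}$.

The closest work is~\cite{cx}.
We take from it the requirements, the admissible sets of variables, and the idea of cutting an answer down to a maximal admissible part.
The distributive laws behind our decomposition are also known~\cite{perez,schmidt}.
Schmidt, Meier and Lausen~\cite[Example~1]{schmidt} showed that the corresponding law fails for the right operand of $\OPT$, and both of our counterexamples exploit this failure.

A later journal article by Xiao and Corman~\cite{xc} announces two semantics that meet all the requirements.
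We had access only to its abstract, which does not mention the canonical model property.
Our counterexamples and our comparison of proofs therefore refer to the November 2019 text~\cite{cx}, and we claim no priority for the existence statement of Theorem~\ref{th:all}.

\section{Requirements}
\label{sec:requirements}

A \emph{semantics} assigns a set $\ans(q,\K)$ of mappings to each query $q$ and KB $\K$.
The five requirements of~\cite{cx} are as follows, each quantified over all queries and KBs.
The first two concern the cases where the intended answers are already known.

\begin{requirement}[Certain answer compliance]\label{req:cert}
If $q$ is a UCQ, then $\ans(q,\K)=\certAns(q,\K)$.
\end{requirement}

\begin{requirement}[\sparql answer compliance]\label{req:sparql}
$\ans(q,\tup{\emptyset,\A})=\ev{q}_\A$.
\end{requirement}

The third says that an optional part may enlarge an answer but not remove it.

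\begin{requirement}[$\OPT$ extension]\label{req:opt}
For each $\omega\in\ans(q_1,\K)$ there is an $\omega'\in\ans(q_1\OPT q_2,\K)$ with $\omega\preceq\omega'$.
\end{requirement}

The last two restrict the variables that an answer may bind.

\begin{definition}[Admissible sets of variables~\cite{cx}]\label{def:adm}
\begin{align*}
\adm(t)&=\{\vars(t)\}\\
\adm(\SELECT_X\,q)&=\{Y\cap X\mid Y\in\adm(q)\}\\
\adm(q_1\UNION q_2)&=\adm(q_1)\cup\adm(q_2)\\
\adm(q_1\JOIN q_2)&=\{Y_1\cup Y_2\mid Y_1\in\adm(q_1),\ Y_2\in\adm(q_2)\}\\
\adm(q_1\OPT q_2)&=\adm(q_1\JOIN q_2)\cup\adm(q_1)
\end{align*}
\end{definition}

\begin{requirement}[Variable binding]\label{req:bind}
If $\omega\in\ans(q,\K)$, then $\dom(\omega)\in\adm(q)$.
\end{requirement}

\begin{requirement}[Binding provenance]\label{req:prov}
Let $\{i,j\}=\{1,2\}$. If $\omega\in\ans(q_1\UNION q_2,\K)$ and $\omega\notin\ans(q_j,\K)$, then $\dom(\omega)\in\adm(q_i)$.
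\end{requirement}

A semantics meets a requirement \emph{on a fragment} if the condition holds whenever all the queries it mentions belong to that fragment.

\section{Semantics}
\label{sec:semantics}

In Sections~\ref{sec:original} and~\ref{sec:split}, the DL has the canonical model property.
We call a query \emph{right-union-free} if no $\UNION$ occurs inside the right operand of any of its $\OPT$s.
All UCQs and all union-free queries are of this kind.
Table~\ref{tab:summary} collects the results of these two sections.

\begin{table}[tb]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llccccc}
\textbf{Semantics}&\textbf{Fragment}&\textsc{req}1&\textsc{req}2&\textsc{req}3&\textsc{req}4&\textsc{req}5\\
\toprule
$\mCan$ (Def.~\ref{def:mcan})&right-union-free&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark\\
&SUJO&\checkmark&$\times$&$\times$&\checkmark&$\times$\\
\midrule
$\sCan$ (Def.~\ref{def:scan})&SUJO&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark\\
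\bottomrule
\end{tabular}
\vspace{2mm}
\caption{The semantics of~\cite{cx} and its modification, for DLs with the canonical model property.}
\label{tab:summary}
\end{table}

\subsection{Maximal Admissible Canonical Answers}
\label{sec:original}

Fix a KB $\K$.
For a query $b$, a \emph{$b$-part} of a mapping $\rho$ is a mapping $\omega$ with
\[
\omega\preceq\rho,\qquad\range(\omega)\subseteq\aDom(\K),\qquad\dom(\omega)\in\adm(b).
\]
Let $\cut_b(\rho)$ be the set of $\preceq$-maximal $b$-parts of $\rho$.
In the notation of~\cite{cx}, this is $(\{\rho\}\blacktriangleright\aDom(\K))\otimes\adm(b)$.
Let $\branch(q)$ be the set of union-free queries obtained from $q$ by replacing each $\UNION$ with one of its operands.

\begin{definition}[Maximal admissible canonical answers~\cite{cx}]\label{def:mcan}
\[
\mCan(q,\K)=\bigcup\,\{\cut_b(\rho)\mid b\in\branch(q),\ \rho\in\ev{q}_{\can(\K)}\cap\ev{b}_{\can(\K)}\}
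\]
\end{definition}

This semantics meets Requirement~\ref{req:bind}: the clauses of Definition~\ref{def:adm} are monotone, so $\adm(b)\subseteq\adm(q)$ for each branch $b$.
It meets Requirement~\ref{req:cert} by Theorem~\ref{th:main} below.
The next example shows that it violates Requirements~\ref{req:sparql} and~\ref{req:opt}.

\begin{example}\label{ex:lost}\ \\
$\A=\{A(a),\ B(d_1),\ B(d_2),\ r_1(d_1,c),\ r_2(d_2,c)\}$\\
$\T=\emptyset$\\
$q\ =A(x)\OPT p$, \ where $p=B(y)\OPT(r_1(y,x)\UNION r_2(y,x))$
\end{example}

Both answers to $p$ over $\A$ send $x$ to $c$, so $\ev{q}_\A=\{\{x\mapsto a\}\}$.
In the branch that keeps $r_i$, the inner query $B(y)\OPT r_i(y,x)$ has the answers $\{y\mapsto d_i,x\mapsto c\}$ and $\{y\mapsto d_{3-i}\}$.
The only answer to that branch is therefore $\{x\mapsto a,y\mapsto d_{3-i}\}$.
Both intersections in Definition~\ref{def:mcan} are empty, so $\mCan(q,\K)=\emptyset\neq\ev{q}_\A$, against Requirement~\ref{req:sparql}.
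Since $\{x\mapsto a\}\in\mCan(A(x),\K)$, Requirement~\ref{req:opt} fails too.
The example also refutes the claim, made without proof in~\cite[Section~5.3]{cx}, that each answer to a query is an answer to one of its branches.

Requirement~\ref{req:prov} fails because the intersection can pair an answer to one operand of a $\UNION$ with a branch of the other.

\begin{example}\label{ex:prov}
Take the KB of Example~\ref{ex:driver}, and\\
$q_1=\lic(x,y)$\\
$q_2=p\OPT(\Driver(z)\UNION\Pilot(z))$, \ where $p=\Driver(x)\OPT q_1$
\end{example}

Over $\can(\K)$, the mapping $\{x\mapsto\Alice,y\mapsto e\}$ is an answer both to $q_1$ and to the branch $b=p\OPT\Pilot(z)$ of $q_2$.
Its maximal $b$-part $\omega=\{x\mapsto\Alice\}$ thus belongs to $\mCan(q_1\UNION q_2,\K)$.
The only answer to $q_2$ is $\{x\mapsto\Alice,y\mapsto e,z\mapsto\Alice\}$, and $\{x,z\}$ is admissible for both branches of $q_2$.
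So every member of $\mCan(q_2,\K)$ binds $z$, and $\omega$ is not among them.
Yet $\dom(\omega)=\{x\}$ is not in $\adm(q_1)=\{\{x,y\}\}$.

\subsection{Split Canonical Answers}
\label{sec:split}

Both examples choose an operand of a $\UNION$ on the right of an $\OPT$.
We therefore leave right operands of $\OPT$ intact.
The following definition differs from the inductive definition of branches in its last clause only.

\begin{definition}[Split of a query]\label{def:split}
\begin{align*}
\spl(t)&=\{t\}\\
\spl(\SELECT_X\,q)&=\{\SELECT_X\,b\mid b\in\spl(q)\}\\
\spl(q_1\UNION q_2)&=\spl(q_1)\cup\spl(q_2)\\
\spl(q_1\JOIN q_2)&=\{b_1\JOIN b_2\mid b_1\in\spl(q_1),\ b_2\in\spl(q_2)\}\\
\spl(q_1\OPT q_2)&=\{b\OPT q_2\mid b\in\spl(q_1)\}
\end{align*}
\end{definition}

Our one lemma says that standard answers have admissible domains, and that this decomposition is exact.

\begin{lemma}\label{lem:split}
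For every query $q$ and graph $\G$:
\begin{enumerate}
\item[\textup{(a)}] if $\rho\in\ev{q}_\G$, then $\dom(\rho)\in\adm(q)$;
\item[\textup{(b)}] $\ev{q}_\G=\bigcup_{b\in\spl(q)}\ev{b}_\G$ \ and \ $\adm(q)=\bigcup_{b\in\spl(q)}\adm(b)$.
\end{enumerate}
\end{lemma}

By (b), there is no longer any need to intersect with the answers to $q$.

\begin{definition}[Split canonical answers]\label{def:scan}
\[
\sCan(q,\K)=\bigcup\,\{\cut_b(\rho)\mid b\in\spl(q),\ \rho\in\ev{b}_{\can(\K)}\}
\]
\end{definition}

\begin{theorem}\label{th:main}
For SUJO queries and satisfiable KBs in any DL with the canonical model property, $\sCan$ meets Requirements~\ref{req:cert}--\ref{req:prov}.
Moreover, $\sCan(q,\K)=\mCan(q,\K)$ whenever $q$ is right-union-free.
\end{theorem}

In particular, $\mCan$ meets all five requirements on the right-union-free fragment.
Outside that fragment, $\sCan$ pools the admissible sets of the two operands of a $\UNION$ that lies on the right of an $\OPT$, which the requirements allow.

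\subsection{Arbitrary DLs}
\label{sec:all}

The same argument works without a canonical model.
One selects an answer in every model and returns the maximal parts that the selected answers share, much as~\cite{ahmetaj} compares answers across models.
This extension plays no role in the proof of Theorem~\ref{th:main}.

\begin{theorem}\label{th:all}
For SUJO queries and satisfiable KBs in any DL, there is a semantics that meets Requirements~\ref{req:cert}--\ref{req:prov}.
\end{theorem}

\section{Conclusion and Perspectives}

The five requirements of Corman and Xiao can be met together for the SUJO fragment.
Once a query is decomposed only along valid distributive laws, their idea of cutting down canonical answers yields a semantics for which this is quickly checked.

We have not re-examined the complexity results of~\cite{cx}.
For fragments that lack $\UNION$ or lack $\OPT$, Theorem~\ref{th:main} shows that our modification leaves the evaluation problem unchanged.
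For fragments with both operators, the complexity of $\sCan$ is not studied here.

\appendix

\section{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Both parts are by induction on $q$, and both are immediate for triple patterns.

(a) We have $\dom(\rho|_X)=\dom(\rho)\cap X$ and $\dom(\rho_1\cup\rho_2)=\dom(\rho_1)\cup\dom(\rho_2)$.
An answer to $q_1\UNION q_2$ is an answer to $q_1$ or to $q_2$, and an answer to $q_1\OPT q_2$ is an answer to $q_1\JOIN q_2$ or to $q_1$.
These four facts match the four inductive clauses of Definition~\ref{def:adm}.

(b) For $\UNION$, unite the equalities for the two operands.
In Definitions~\ref{def:eval} and~\ref{def:adm} alike, $\SELECT$ acts on the members of its argument one at a time, so it commutes with unions of arguments.
The same is true of $\JOIN$ in either argument, and of $\OPT$ in its left argument, the other argument being fixed.
These are exactly the arguments that Definition~\ref{def:split} decomposes.
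\qed
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
Fix $\K$ and write $\ev{q}$ for $\ev{q}_{\can(\K)}$.
By Lemma~\ref{lem:split}(a), an answer to $b$ with all its values in $\aDom(\K)$ is a $b$-part of itself. Hence
\begin{equation}\tag{$*$}\label{eq:self}
\text{if $\rho\in\ev{b}$ and $\range(\rho)\subseteq\aDom(\K)$, then $\cut_b(\rho)=\{\rho\}$.}
\end{equation}

\smallskip\noindent\emph{Requirement~\ref{req:cert}.}
Let $q$ be a UCQ with distinguished variables $X$, so that $\adm(q)=\{X\}$.
Let $b\in\spl(q)$ and $\rho\in\ev{b}$.
By Lemma~\ref{lem:split}, $\rho$ and all its $b$-parts have domain $X$, so the only possible $b$-part is $\rho$ itself.
With \eqref{eq:self} and Lemma~\ref{lem:split}(b), this gives
\[
\sCan(q,\K)=\{\rho\in\ev{q}\mid\range(\rho)\subseteq\aDom(\K)\}.
\]
Every certain answer is in this set, because $\can(\K)$ is a model.
Every member of the set is certain, because a homomorphism from $\can(\K)$ into a model preserves the atoms that witness a CQ and fixes $\aDom(\K)$.

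\smallskip\noindent\emph{Requirement~\ref{req:sparql}.}
If $\T=\emptyset$, then $\can(\K)=\A$, and all answers over $\A$ take their values in $\aDom(\K)$.
By \eqref{eq:self} and Lemma~\ref{lem:split}(b), $\sCan(q,\K)=\bigcup_{b\in\spl(q)}\ev{b}_\A=\ev{q}_\A$.

\smallskip\noindent\emph{Requirement~\ref{req:opt}.}
Let $\omega\in\cut_b(\rho)$ with $b\in\spl(q_1)$ and $\rho\in\ev{b}$.
The query $b'=b\OPT q_2$ belongs to $\spl(q_1\OPT q_2)$.
By Definition~\ref{def:eval}, $\rho$ extends to some $\rho'\in\ev{b'}$.
Since $\adm(b)\subseteq\adm(b')$, the mapping $\omega$ is a $b'$-part of $\rho'$.
There are finitely many such parts, so $\omega$ extends to a maximal one, which is in $\sCan(q_1\OPT q_2,\K)$.

\smallskip\noindent\emph{Requirement~\ref{req:bind}.}
The domain of a $b$-part is in $\adm(b)$, and $\adm(b)\subseteq\adm(q)$ for $b\in\spl(q)$ by Lemma~\ref{lem:split}(b).

\smallskip\noindent\emph{Requirement~\ref{req:prov}.}
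By Definitions~\ref{def:split} and~\ref{def:scan},
\[
\sCan(q_1\UNION q_2,\K)=\sCan(q_1,\K)\cup\sCan(q_2,\K).
\]
So a member of the left side that is not in $\sCan(q_j,\K)$ is in $\sCan(q_i,\K)$, and Requirement~\ref{req:bind} applies.

\smallskip
Finally, if $q$ is right-union-free, then $\spl(q)=\branch(q)$.
For $b$ in this set, $\ev{q}\cap\ev{b}=\ev{b}$ by Lemma~\ref{lem:split}(b), so Definitions~\ref{def:mcan} and~\ref{def:scan} coincide.
\qed
\end{proof}

\section{Proof of Theorem~\ref{th:all}}

\begin{proof}
Each requirement concerns one KB at a time.
If $\T=\emptyset$, then $\A$ is a canonical model, so we use $\sCan$ and Appendix~\ref{app:main} applies.

Let $\T\neq\emptyset$, in which case Requirement~\ref{req:sparql} is vacuous.
A \emph{selection} for $q$ chooses, for every model $\I$ of $\K$, a query $b_\I\in\spl(q)$ and a mapping $\rho_\I\in\ev{b_\I}_\I$.
A \emph{part} of the selection is a mapping that is a $b_\I$-part of $\rho_\I$ for every $\I$.
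Let $\ans(q,\K)$ consist of the mappings that are a maximal part of some selection for $q$.

Since $\K$ has a model, each selection has finitely many parts, and their domains are in $\adm(q)$ by Lemma~\ref{lem:split}(b).
This gives Requirement~\ref{req:bind}.

If $q$ is a UCQ, then, as in Appendix~\ref{app:main}, a part equals every $\rho_\I$, so it is a certain answer.
Conversely, for a certain answer $\omega$, Lemma~\ref{lem:split} provides a selection with $\rho_\I=\omega$ for all $\I$, and its only part is $\omega$.
This gives Requirement~\ref{req:cert}.

For Requirement~\ref{req:opt}, take a selection for $q_1$, replace each $b_\I$ by $b_\I\OPT q_2$, and extend $\rho_\I$ to an answer to that query over $\I$.
The result is a selection for $q_1\OPT q_2$.
Every part of the old selection is a part of the new one, and so extends to a maximal part of it.

For Requirement~\ref{req:prov}, let $\omega$ be a maximal part of a selection for $q_1\UNION q_2$.
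If every $b_\I$ is in $\spl(q_j)$, then this is a selection for $q_j$, and $\omega\in\ans(q_j,\K)$.
Otherwise some $b_\I$ is in $\spl(q_i)$, and $\dom(\omega)\in\adm(b_\I)\subseteq\adm(q_i)$.
\qed
\end{proof}

\end{document}
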